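# The Cost of Short XOR-Clauses in the $k$-CNF-XOR Phase-Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Dudek, Meel and Vardi showed that a sparse random $k$-CNF formula of density $r$ remains satisfiable under random XOR-clauses of width about $n/2$ until their density reaches the entropy $\phi_k(r)$. We determine how close to $\phi_k(r)$ one can come with XOR-clauses of large constant mean width $\ell$, designed in any way that is independent of the $k$-CNF formula. For every $k\ge2$ and almost every $r$ below the satisfiability threshold, the smallest possible gap is $e^{-\Theta(\ell)}$. For $k=2$ and every $0<r<1$, and for $k\ge3$ and almost every $r$ in the Gibbs uniqueness regime, the gap is $q^{(1+o(1))\ell}$, where $q$ is the overlap of two random solutions. Finally, at almost every density below the threshold, one simple random family matches the best design up to factors $1+o(1)$ in width and in gap.

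## 1 Introduction

Random formulas are a standard testing ground for SAT solvers, and their behavior is organized around phase-transitions in satisfiability. Hashing-based counting and sampling have added a second kind of constraint to this picture. These algorithms cut the solution space of a CNF formula with random XOR-clauses, and the number of XOR-clauses that the formula survives estimates the logarithm of its number of solutions.

Dudek, Meel and Vardi [DMV16] introduced the corresponding random model. For small $k$-clause densities $r$, with countably many exceptions, they located its phase-transition at XOR-clause density $\phi_k(r)$, the free-entropy density of random $k$-CNF. Their XOR-clauses contain $n/2$ variables on average, and they closed by asking about XOR-clauses of fixed width. Solvers handle short XOR-clauses far better than long ones. Zhao et al. [Z+16] and Meel and Akshay [MA20] obtained counting guarantees for arbitrary formulas with logarithmic width, and Achlioptas and Theodoropoulos [AT17] proposed using the constant-width checks of low-density parity-check codes.

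Limits on sparse parity checks are known in coding theory. Gallager [Gal63] and Sason and Urbanke [SU03] showed that decoding within $\epsilon$ of the capacity of a memoryless symmetric channel needs mean width $\Omega(\log(1/\epsilon))$. Dimakis, Wainwright and Ramchandran [DWR08] and Kudekar and Urbanke [KU08] bounded lossy compression with sparse generator matrices. These results do not decide our question. The variables of a random solution are dependent. Moreover, Gallager's argument shows that a vector of parities has low entropy, and such a vector can still take almost every value, which is all that satisfiability requires.

This paper measures how much of the satisfiable region is lost when XOR-clauses are short. Throughout, the XOR-clauses are independent of the $k$-CNF formula, and $\ell$ is a large constant.

1. We prove (in Section 3) that every system of mean width $\ell$ falls short of $\phi_k(r)$ by at least $e^{-O(\ell)}$, for all but countably many $r$ below the threshold. No assumption is made on its structure or its variable degrees.
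2. We construct (in Section 3) a family of width at most $\ell$ that falls short by only $e^{-\Omega(\ell)}$, for almost every such $r$.
3. We identify (in Section 3) the base of the exponential as the overlap of two random solutions. This covers all $0<r<1$ for $k=2$, and almost all $r$ in the Gibbs uniqueness regime for $k\ge3$.
4. We prove (in Section 4) that our family is asymptotically optimal among all designs at almost every $r$ below the threshold, with no hypothesis on the geometry of the solutions.

## 2 Notations and Preliminaries

Assignments are vectors in $\{\pm1\}^n$, identified with $\mathbb F_2^n$ when a binary matrix acts on them. We write $\langle x,y\rangle=\frac1n\sum_v x_vy_v$ and $\|x\|^2=\langle x,x\rangle$. For assignments, $\langle x,y\rangle$ is their *overlap*. If $z\in\mathbb F_2^n$ is their difference and $|z|$ its weight, the overlap equals $\rho(z)=1-2|z|/n$. Entropies are in nats, except for $\phi_k$. "With high probability" (w.h.p.) refers to $n\to\infty$ with all other parameters fixed.

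The formula $F_k(n,rn)$ consists of $\lceil rn\rceil$ independent uniform $k$-clauses, and $S_r$ is its set of solutions. We couple densities so that $S_r$ decreases in $r$. Let $r_k$ be the satisfiability threshold; $r_2=1$, and Carenini [Car26] proved that $r_k$ exists for all $k\ge3$.

Call $r\in(0,r_k)$ *admissible* if $\frac1n\log_2|S_r|$ converges in probability, and let $\phi=\phi_k(r)$ be the limit. All but countably many $r\in(0,r_k)$ are admissible. Abbe and Montanari [AM14] prove this in the range where the probability of unsatisfiability is $O((\log n)^{-1-\delta})$ for some $\delta>0$, which includes $r<1$. For $k\ge3$ the first unsatisfiable prefix has variance $O(n\log n)$ [OAI26b], so by Chebyshev's inequality this range extends to $r_k$.

An admissible $r$ is *regular* if, for some $C>0$, we have $\phi_k(r)-\phi_k(r')\le C(r'-r)$ for all admissible $r'>r$. Since $\phi_k$ is bounded and monotone, almost every $r\in(0,r_k)$ is regular.

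An *XOR system* is $Ax=b$, where $A$ is a binary matrix and $b$ is uniformly random. The *width* of a row is its weight. Random matrices independent of the formula are covered by conditioning. If the rows are linearly independent, any fixed $b$ gives the same probability of satisfiability, because the law of $S_r$ is translation invariant.

For an integer $\ell$, let $s_\ell(r)$ be the supremum of those $s$ for which some sequence of systems with $\lceil sn\rceil$ rows and mean width at most $\ell$ makes $F_k(n,rn)\wedge(Ax=b)$ satisfiable w.h.p. Every $0\le s<s_\ell(r)$ has this property, since we may delete the widest rows. The *gap* is
$$g_\ell(r)=\phi_k(r)-s_\ell(r).$$

**Our family.** Let $h$ be a large even integer, $w=2\lceil\sqrt h\rceil$ and $m_0=\lceil 6n/w\rceil$. Lemma 10 provides an $m_0\times n$ matrix $B$, with rows of even weight at most $w$, such that
$$|Bz|\ge 2|z|\quad\text{whenever } |z|\le n/h^3. \tag{1}$$
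Put $B_i=0$ for $i>m_0$. The system $Q_h(n,sn)$ has $\lceil sn\rceil$ independent rows. Row $i$ is $B_i$ plus $h$ independent uniform unit vectors. Let $h(\ell)=\ell-O(\sqrt\ell)$ be the largest even $h$ with $h+w\le\ell$, so that every row of $Q_{h(\ell)}$ has width at most $\ell$.

**Overlap concentration.** The overlap *concentrates at* $q$ if for each $\xi>0$ there is $c>0$ such that, w.h.p., all but an $e^{-cn}$ fraction of the pairs $x,y\in S_r$ satisfy $|\langle x,y\rangle-q|\le\xi$.

Consider the random tree formula in which each variable has Poisson$(kr)$ child clauses, each clause has $k-1$ child variables, and signs are uniform. Truncate it after $j$ generations of variables, and let $\mathsf m_j$ be the mean of the root in a uniform solution. *Gibbs uniqueness* holds if the largest change in $\mathsf m_j$ caused by conditioning on feasible values of generation $j$ tends to $0$ in expectation. Later means are averages of these conditional means, so $\mathsf m_j$ then converges in $L^1$. We set
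$$q_k(r)=\lim_{j\to\infty}\mathsf E[\mathsf m_j^2].$$
Gibbs uniqueness holds for $k=2$ and all $r<1$ [A+20, Proposition 2.2]. For $k\ge3$ it holds when $\frac{k(k-1)r}{2}(1-\frac12e^{-kr/2})^{k-2}<1$ [C+25, Theorem 1.2].

## 3 Establishing the Cost of Short XOR-Clauses

Theorem 1 shows that the gap is exponentially small in the width, and no smaller.

**Theorem 1.** *Let $k\ge2$ and let $r$ be admissible. There are $a_0,a_1\in(0,1)$ such that, for all sufficiently large $\ell$:*

*(a) If $s>\phi_k(r)-a_0^\ell$, then for every sequence of XOR systems with $\lceil sn\rceil$ rows and mean width at most $\ell$, w.h.p. $F_k(n,rn)\wedge(Ax=b)$ is unsatisfiable.*

*(b) If $r$ is regular and $s\le\phi_k(r)-a_1^\ell$, then w.h.p. $F_k(n,rn)\wedge Q_{h(\ell)}(n,sn)$ is satisfiable.*

*Proof.* Part (a) follows from Lemmas 4(a) and 9, and part (b) from Lemmas 4(b) and 15. ∎

Since $g_\ell$ is nonincreasing in $\ell$, no bounded mean width attains the phase-transition of [DMV16]. Theorem 2 closes the distance between $a_0$ and $a_1$.

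**Theorem 2.** *Let $k\ge2$, let $r$ be regular, and suppose that the overlap concentrates at $q$. Then $0<q<1$, and Theorem 1 holds for any $0<a_0<q<a_1<1$. In particular, $g_\ell(r)^{1/\ell}\to q$.*

*Proof.* The mean overlap is a squared norm, so $q\ge0$, and Lemma 4(b) gives $q<1$. Lemma 15 gives part (b) for every $a_1>q$. With Theorem 1(a), this forces $q>0$. Lemmas 4(c) and 9 then give part (a) for every $a_0<q$. ∎

**Corollary 3.** *We have $g_\ell(r)=q_k(r)^{(1+o(1))\ell}$ for $k=2$ and every $r\in(0,1)$, and for $k\ge3$ and almost every $r\in(0,r_k)$ at which Gibbs uniqueness holds.*

*Proof.* Combine Theorem 2 with Lemmas 5 and 6. ∎

In these cases, coming within $\epsilon$ of $\phi_k(r)$ takes width $(1+o(1))\ln(1/\epsilon)/\ln(1/q_k(r))$. Intuitively, a parity of $\ell$ randomly placed variables has mean squared bias $q^\ell$ over the solutions, and each XOR-clause wastes about that much entropy.

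Uniformly random $\ell$-XOR-clauses are not always optimal. At density $s\le1$ they leave at least $(e^{-kr-\ell}-o(1))n$ variables in no constraint at all. Flipping these variables preserves both $S_r$ and $Ax$, so the gap of that model is at least $e^{-kr-\ell}$. This is exponentially worse than Corollary 3 when $q_k(r)<1/e$, which holds for all small $r$.

### 3.1 The Solutions of the $k$-CNF Formula

Let $0<p\le1$, and let $M\in\mathbb R^n$ be nonzero with at most $t$ distinct entries. We call $\{x:\langle x,M\rangle\ge\sqrt p\,\|M\|\}$ a *$(p,t)$-cap*. We say that $S_r$ is *$p$-aligned* if there are constants $t$ and $c>0$ such that, w.h.p., one $(p,t)$-cap contains all but an $e^{-cn}$ fraction of $S_r$.

**Lemma 4.** *Let $r$ be admissible. Then $\phi_k(r)>0$, and:*

*(a) $S_r$ is $p$-aligned for some $p>0$.*

*(b) There are $q<1$ and $c>0$ such that w.h.p. at most an $e^{-cn}$ fraction of the pairs in $S_r$ have $|\langle x,y\rangle|\ge q$.*

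*(c) If the overlap concentrates at $q>0$, then $S_r$ is $p$-aligned for every $p\in(0,q)$.*

*Proof.* The expected number of unused variables is $(e^{-kr}+o(1))n$. The expected number of clauses sharing no variable with another clause is $(re^{-k^2r}+o(1))n$. By bounded differences, both counts exceed $\delta n$ w.h.p. for some $\delta>0$. Hence $\phi\ge\delta$.

(a) Let $M$ record the literal signs in the isolated clauses and be zero elsewhere. In a uniform solution these clauses are independent, and each contributes $k/(2^k-1)$ to $n\langle x,M\rangle$ in expectation. Since $\|M\|\le1$, Hoeffding's inequality gives the claim with $p=(\delta k2^{-k-1})^2$.

(b) If $|\langle x,y\rangle|\ge1-\delta/2$, then $x$ and $y$ agree on at least three quarters of the unused variables, or disagree on that many. This has probability at most $2e^{-\delta n/8}$.

(c) Fix a small $\xi>0$ and let $\bar x$ be the mean of $S_r$. W.h.p. $\|\bar x\|^2\le q+2\xi$, and by Markov's inequality all but an exponentially small fraction of solutions have $\langle x,\bar x\rangle\ge q-2\xi$. Round the entries of $\bar x$ toward zero to multiples of $\xi$. The resulting $M$ defines a suitable cap with $p=(q-3\xi)^2/(q+2\xi)$. ∎

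**Lemma 5.** *If $0<r<r_k$ and Gibbs uniqueness holds, then the overlap concentrates at $q_k(r)$.*

*Proof.* Fix $\xi>0$. Call a variable $v$ *good* if:

- its depth-$j$ neighborhood is a tree, in which every feasible boundary condition keeps the mean of $x_v$ within $\xi$ of its unconditional value $M_v$; and
- at most $J$ variables lie within distance $2j+1$ of $v$.

Take $j$ and then $J$ large. The formula converges locally to the random tree, so w.h.p. all but $\xi n$ variables are good and $\frac1n\sum_{v\text{ good}}M_v^2$ is within $2\xi$ of $q_k(r)$.

Color the good variables with $J$ colors so that variables of the same color have disjoint neighborhoods. Fix a color. Condition two independent uniform solutions on all variables outside the interiors of that color's neighborhoods. The products $x_vy_v$ of that color are now independent, with means within $2\xi$ of $M_v^2$. By Hoeffding's inequality, their sum deviates from its conditional mean by more than $\xi n/J$ with probability at most $2e^{-\xi^2n/(2J^2)}$. Summing over colors gives $|\langle x,y\rangle-q_k(r)|\le6\xi$, except with exponentially small probability. ∎

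**Lemma 6.** *For $k=2$, every $r\in(0,1)$ is regular.*

*Proof.* Let $r<r'<1$ be admissible, and let $y\in S_{r'}$. Take the literals true under $y$ whose variables occur in the clauses added between $r$ and $r'$. Let $\mathcal L$ be their closure in the implication digraph of $F_2(n,rn)$. All of $\mathcal L$ is true under $y$. Overwriting any $x\in S_r$ to make $\mathcal L$ true gives a member of $S_{r'}$, so $|S_r|\le2^{|\mathcal L|}|S_{r'}|$.

The expected number of length-$j$ implication paths on distinct variables from a given literal is at most $(\lceil rn\rceil/n)^j$. Start such paths at both literals of every variable in the added clauses. Their number bounds $|\mathcal L|$ and has expectation at most $(4(r'-r)/(1-r)+o(1))n$. Markov's inequality gives $\phi_2(r)-\phi_2(r')\le8(r'-r)/(1-r)$. Admissible densities are dense and $|S_r|$ is monotone, so every $r\in(0,1)$ is admissible and regular. ∎

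### 3.2 A Proof of the Lower Bound

The key step is to show that, once $M$ is known, the parities of a point in a cap can be told from uniform bits with exponentially small error. The difficulty is that a few variables may occur in very many rows. We handle them by a weighted peeling process.

**Lemma 7.** *Let $(M_v,x_v)_{v\le n}$ be i.i.d. pairs, with $M_v$ finitely valued and $x_v\in\{\pm1\}$. Put $f(M_v)=\mathsf E[x_v\mid M_v]$ and $p=\mathsf E[f(M_v)^2]>0$. Let $A$ have at least $m'$ rows of width at most $L$. Let $\mathbb P$ be the law of $(M,Ax)$, and let $\mathbb Q$ be the law of $(M,b)$ for an independent uniform $b$. Then*
$$\sum\min(\mathbb P,\mathbb Q)\le\exp\left(-\frac{p^{L+1}m'}{4000L^3}\right).$$

*Proof.* Let $I$ be a set of $m'$ rows of width at most $L$, and give each weight $1$. While some unpeeled variable lies in rows of $I$ of total weight at most $20L$, peel it and multiply the weights of those rows by $p$. At the end, let $X$ be the set of unpeeled variables and $R_i$ the set of peeled variables in row $i$. The total weight is $W=\sum_{i\in I}p^{|R_i|}\ge m'p^L$. Double counting gives $20L|X|\le LW$, so $|X|\le W/20$.

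Order the peeled variables in the reverse of the peeling order, and let $v(i,j)$ be the $j$-th member of $R_i$. The peeling rule says that, for each $v$,
$$\sum_{(i,j):\,v(i,j)=v}p^{|R_i|-j}\le20L. \tag{2}$$

Write $\sum\min(\mathbb P,\mathbb Q)=e^{-\Delta}$, and suppose for contradiction that $\Delta<pW/(4000L^3)$. Reweight the law of $(M,x)$ by $e^\Delta\min(1,\mathbb Q/\mathbb P)$, evaluated at $(M,Ax)$. This gives a probability measure $\nu$ whose relative entropy from the product law is at most $\Delta$. Under $\nu$, the law of $(M,Ax)$ is at most $e^\Delta\mathbb Q$ pointwise. All expectations below are under $\nu$.

*The parities are nearly unbiased.* Given $M$, the entropy of $Ax$ is within $\Delta$ of its maximum, and hence so is the entropy of the parities indexed by $I$. These are determined by $(x_v)_{v\in X}$ and the signs $\chi_i=\prod_{v\in R_i}x_v$. Subadditivity of entropy and Pinsker's inequality give
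$$\sum_{i\in I}\mathsf E\big[\mathsf E[\chi_i\mid M]^2\big]\le2(\Delta+|X|\ln2)\le W/8. \tag{3}$$

*The parities correlate with $M$.* Reveal the peeled pairs $(M_v,x_v)$ in our order. Let $\delta_v$ be the $\ell_1$-distance between the conditional law of the next pair and its original law. The chain rule and Pinsker's inequality give $\sum_v\mathsf E\delta_v^2\le2\Delta$.

Put $y_v=f(M_v)x_v\in[-1,1]$. Under the original law both $y_v$ and $y_v^2$ have mean $p$, so their conditional means are within $\delta_v$ of $p$. Let $Y_{i,j}$ be the product of $y_v$ over the first $\min(j,|R_i|)$ members of $R_i$, and define
$$U_j=\sum_{i\in I}p^{(|R_i|-j)_+}\,\mathsf EY_{i,j},\qquad W_j=\sum_{i\in I}p^{(|R_i|-j)_+}\,\mathsf EY_{i,j}^2 .$$
Then $U_0=W_0=W$. By Cauchy–Schwarz and (2), both $|U_j-U_{j-1}|$ and $|W_j-W_{j-1}|$ are at most
$$\sum_{i:|R_i|\ge j}p^{|R_i|-j}\,\mathsf E\big[|Y_{i,j-1}|\,\delta_{v(i,j)}\big]\le\sqrt{\frac{W_{j-1}}p\cdot40L\Delta}\le\frac{\sqrt{W_{j-1}W}}{10L}.$$
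By induction, $W_j\le2W$ for all $j\le L$, and $U_L\ge0.85W$. However,
$$U_L=\sum_{i\in I}\mathsf E\Big[\prod_{v\in R_i}f(M_v)\cdot\mathsf E[\chi_i\mid M]\Big]\le\sqrt{W_L\cdot W/8}\le W/2$$
by Cauchy–Schwarz and (3). This is a contradiction. ∎

The law of $S_r$ is invariant under permutations of the variables. We may therefore condition on $S_r$ and then apply a uniform permutation $\pi$.

**Lemma 8.** *Fix $\sigma,\theta>0$, let $\ell$ be sufficiently large, and put $D(p)=p^{(1+\theta)\ell}/\ell^4$. If $A$ has $m\ge\sigma n$ rows of mean width at most $\ell$, and $K$ is a subset of a $(p,t)$-cap, then*
$$\Pr_{\pi,b}(b\in A\pi K)\le(n+1)^{3t}e^{-D(p)n}\,(1+2^{-m}|K|).$$

*Proof.* Let $M$ define the cap. Split $K$ into at most $(n+1)^t$ classes according to the empirical law of $(M_v,x_v)$. Fix a class, and apply Lemma 7 to i.i.d. pairs with its law. By Cauchy–Schwarz, the parameter $\mathsf E[f^2]$ is at least $p$. At least $\theta m/(2+\theta)$ rows have width at most $L=\lfloor(1+\theta/2)\ell\rfloor$. Hence, for large $\ell$, the set $\mathcal B=\{\mathbb P>\mathbb Q\}$ satisfies $\mathbb P(\mathcal B^c)+\mathbb Q(\mathcal B)\le e^{-D(p)n}$.

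The i.i.d. pairs have exactly the prescribed empirical law with probability at least $(n+1)^{-2t}$. Given that event, they are distributed as $(\pi M,\pi x)$ for any $x$ in the class.

If $b=A\pi x$ for such an $x$, then $(\pi M,b)\in\mathcal B$ or $(\pi M,A\pi x)\notin\mathcal B$. The first event has probability at most $(n+1)^{2t}e^{-D(p)n}$. For each $x$, the second event together with $b=A\pi x$ has probability at most $2^{-m}$ times this. Sum over points and classes. ∎

**Lemma 9.** *If $r$ is admissible and $S_r$ is $p$-aligned, then Theorem 1(a) holds for every $a_0\in(0,p)$.*

*Proof.* Choose $\theta$ with $p^{1+\theta}>a_0$, and let $c,t$ witness the alignment. For large $\ell$ we have $\epsilon:=a_0^\ell\le\min(c,D(p),\phi/2)$. If $s>\phi-\epsilon$ and $m=\lceil sn\rceil$, then w.h.p. $|S_r|\le2^me^{0.9\epsilon n}$. By Lemma 8, the solutions in the cap reach $b$ with probability at most $2(n+1)^{3t}e^{-0.1\epsilon n}$. The others number at most $2^me^{-0.1\epsilon n}$, so they reach $b$ with probability at most $e^{-0.1\epsilon n}$. ∎

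### 3.3 A Proof of the Upper Bound

We first find a solution that violates few XOR-clauses, and then remove the violations. Both steps must lose only about $q^h$ in density. A second-moment bound followed by a standard concentration inequality would lose its square root.

The matrix $B$ controls pairs of nearby assignments, as the parity-check layer does in the compound codes of Wainwright and Martinian [WM07]. Its construction is the usual one for expander codes [SS96].

**Lemma 10.** *For large $h$ and $n$, there is a matrix $B$ as in Section 2.*

*Proof.* Split $6n$ sockets into $m_0$ groups of even size at most $w$. Give each variable six sockets by a uniform bijection, and let each row be the sum modulo 2 of the variables in its group.

Expose the sockets of $j\le n/h^3$ variables. Each lands in a previously hit group with probability at most $2jw/n$. If this happens fewer than $2j$ times, then at least $2j$ groups are hit exactly once. So (1) fails with probability at most
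$$\sum_{1\le j\le n/h^3}\binom nj2^{6j}\Big(\frac{2jw}n\Big)^{2j}\le\sum_{j\ge1}\Big(\frac{256e\,w^2}{h^3}\Big)^j<1.\qquad∎$$

Write $\epsilon_i(z)=(-1)^{B_i\cdot z}$. Row $A_i$ of $Q_h$ satisfies
$$\mathsf E(-1)^{A_i\cdot z}=\epsilon_i(z)\rho(z)^h. \tag{4}$$
This is unchanged when $z$ is complemented, since $h$ and the weight of $B_i$ are even.

Call a nonempty set $G$ of assignments *$(h,q)$-spread* if independent uniform $x,y\in G$ satisfy
$$\Pr(|\langle x,y\rangle|\ge\rho)\le e^{-h^2\rho^hn}\quad\text{for all }\rho\in[q,\,1-2/\sqrt h].$$

The next proof adds constraints one at a time while bounding the exceptional pairs in expectation. A similar scheme is used for $k$-clauses in [CC26, Section 6].

**Lemma 11.** *Fix $\sigma>0$ and $0<q_0\le q_1<1$. Let $h$ be sufficiently large, $q\in[q_0,q_1]$ and $\sigma n\le m\le n$. If $G$ is $(h,q)$-spread and $|G|\ge2^me^{h^2q^hn}$, then with probability $1-o(1)$, uniformly in $G$, some point of $G$ violates at most $h^2q^hn$ rows of $Q_h(n,m)$.*

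*Proof.* Put $\tau=q^h$, $\lambda=1-2\tau$ and $\Lambda=h^2\tau n/10$. Let $\psi_j(x)$ be $1+\lambda$ if $x$ satisfies row $j$, and $1-\lambda$ otherwise. Define
$$Z_i=\frac1{|G|}\sum_{x\in G}\prod_{j\le i}\psi_j(x),\qquad N_i=\frac1{|G|^2}\sum_{\substack{x,y\in G\\|\langle x,y\rangle|\ge q}}\ \prod_{j\le i}\psi_j(x)\psi_j(y).$$
By (4), $\mathsf E[\psi_j(x)\psi_j(y)]=1+\lambda^2\epsilon_j(z)\rho(z)^h$, where $z$ is the difference of $x$ and $y$.

*Step 1: bounding $N_i$.* Each value $\rho\in[q,1-2/\sqrt h]$ of the absolute overlap contributes at most $e^{-(h^2-1)\rho^hn}\le e^{-9\Lambda}$ to $\mathsf EN_i$. The remaining pairs contribute at most $2\Sigma_i/|G|$, where
$$\Sigma_i=\sum_{|z|<n/\sqrt h}\ \prod_{j\le i}\big(1+\lambda^2\epsilon_j(z)\rho(z)^h\big).$$
For $i\le m_0$, bounding each factor by 2 gives $\Sigma_i\le2^m$ when $h$ is large. For $i\ge m_0$ we have $\Sigma_i\le\Sigma_m$, because the later factors are at least 1.

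To bound $2^{-m}\Sigma_m$, halve every factor, so that all lie in $[0,1]$. Let $|z|=t=\omega n$.

- Suppose $\omega\le h^{-3}$. By (1), at least $2t$ factors are at most $2\tau+h\omega$. For $t\ge1$ the product is at most $(16\tau^2)^t+(4h^2\omega^2)^t$. Including $z=0$, these terms sum to at most $(1+16\tau^2)^n+\sum_{t\ge1}(4e/h)^t\le e^{16\tau^2n}+1$.
- Suppose $h^{-3}<\omega<h^{-1/2}$. Every factor is at most $(1+e^{-2h\omega})/2\le1-\sqrt h\,\omega/4$. These terms sum to at most $\sum_{t\ge1}(eh^3e^{-\sigma\sqrt h/4})^t\le1$.

Since $|G|\ge2^me^{10\Lambda}$ and $16\tau^2n\le\Lambda/2$, we obtain $\mathsf EN_i\le(n+2)e^{-9\Lambda}$. Hence w.h.p. $N_i\le e^{-8\Lambda}$ for all $i\le m$.

*Step 2: bounding $Z_m$.* Stop at the first $i$ with $Z_i<e^{-\Lambda}$ or $N_i>e^{-8\Lambda}$. Before that time, two independent samples from $G$, weighted by $\prod_{j\le i}\psi_j$, satisfy $\mathsf E\langle x,y\rangle^h\le\tau+e^{-6\Lambda}\le2\tau$.

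Write $Z_{i+1}/Z_i=1+\lambda u$ with $|u|\le1$. Given the past, $u$ is symmetric because $b_{i+1}$ is uniform, and $\mathsf Eu^2\le2\tau$ by (4). By concavity and $1-\lambda^2\ge\tau$,
$$\mathsf E\ln(1+\lambda u)=\tfrac12\mathsf E\ln(1-\lambda^2u^2)\ge\tfrac12\mathsf E[u^2]\ln(1-\lambda^2)\ge-\tau\ln(1/\tau).$$
The total drift of $\ln Z_i$ is therefore at least $-n\tau h\ln(1/q_0)\ge-\Lambda/2$. Its increments are bounded independently of $n$. By Azuma's inequality, the stopped process ends above $-\Lambda$ w.h.p. Together with Step 1, this shows that w.h.p. the process never stops and $Z_m\ge e^{-\Lambda}$.

*Step 3: counting violations.* The expected contribution to $Z_m$ from points with more than $10\Lambda$ violations is
$$\Pr(\mathrm{Bin}(m,\tau)>10\Lambda)\le e^{2\tau n-10\Lambda}\le e^{-9\Lambda}.$$
So w.h.p. these points do not account for all of $Z_m$. ∎

Say that a row *kills* $G$ if no point of $G$ satisfies it. The next lemma shows that a set which a wide row kills even with small probability is soon killed by $k$-clauses. It uses the entropy proof of Chang's inequality [IMR14].

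**Lemma 12.** *Let $1\le h_0\le h$ and $4k/n\le\beta\le1$. Suppose that a given row of $Q_h$ kills $G$ with probability greater than $2\beta^{h_0}$. Then the probability that some point of $G$ satisfies $u$ independent uniform $k$-clauses is at most*
$$\exp\big(8\beta^{-2}\ln(2\beta^{-h_0})-(\beta/8)^ku\big).$$

*Proof.* We may assume $G\ne\emptyset$. Let $\mathcal V$ be the span of the differences of points of $G$. A killing row is orthogonal to $\mathcal V$. By (4), this has probability at most $\mathsf E_{z\in\mathcal V}|\rho(z)|^{h_0}$. So for some sign $\varsigma$, the set $E=\{z\in\mathcal V:\varsigma\rho(z)>\beta\}$ has density at least $\beta^{h_0}/2$ in $\mathcal V$.

By averaging, the set $J=\{v:\varsigma\,\mathsf E_{z\in E}(-1)^{z_v}\ge\beta/2\}$ has size at least $\beta n/2$. Choose a basis, of size $d'$, among the coordinate functionals in $J$, restricted to $\mathcal V$. For uniform $z\in E$, the joint law of these coordinates has relative entropy at most $\ln(2\beta^{-h_0})$ from uniform. By Pinsker's inequality it is also at least $d'\beta^2/8$. Thus $G$ shows at most $2^{d'}$ patterns on $J$, with $d'\le8\beta^{-2}\ln(2\beta^{-h_0})$.

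A random $k$-clause lies within $J$ and is violated by a given pattern with probability at least $2^{-k}(\beta/4)^k$. A union bound over patterns finishes the proof. ∎

We now adapt the deletion argument of OpenAI [OAI26a], which builds on Carenini [Car26] and is presented for all $k\ge3$ by Panchenko [Pan26, Section 5]. That argument deletes variables and controls moments of order below 2. We delete XOR-clauses, and Lemma 12 lets us control moments of any order.

**Lemma 13.** *Let $d\ge2$ be an integer and $h\ge(k+3)(d+1)$. There is $C=C(k,d)$ such that the following holds for large $n$. Let $S$ be a set of assignments, $m\le n$, and let $V,T$ be positive integers with $Cn^{1/d}V^{1-1/d}\le T\le n$. Suppose that, with probability at least $1/2$, some point of $S$ satisfies $T$ independent uniform $k$-clauses and violates at most $V$ rows of $Q_h(n,m)$. Then some point of $S$ satisfies all of $Q_h(n,m)$ with probability at least $1-Cn/T^2$.*

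*Proof.* Let $t_j$ count the times $t\in\{1,\dots,T\}$ at which some point of $S$ satisfies the first $t$ clauses and violates at most $j$ rows. Define $t_j^i\ge t_j$ in the same way, ignoring row $i$. We claim that, for a constant $C_1=C_1(k,d)$,
$$\mathsf E(t^i_j-t_j)^d\le C_1. \tag{5}$$

Fix $i,j$ and an integer $1\le u\le T$. Put $h_0=(k+3)(d+1)$ and $\beta=u^{-1/(k+3)}$. Let $G_t$ be the set of points of $S$ that satisfy the first $t$ clauses and violate at most $j$ rows other than row $i$. This decreasing process is independent of row $i$. Let $t^*$ be the first $t\ge0$ at which $G_t$ has killing probability above $2\beta^{h_0}$, or $T+1$ if there is none.

If $t^i_j-t_j>u$, then row $i$ kills $G_{t_j+1}$, and $G_{t_j+1+u}\ne\emptyset$. If also $t^*>t_j+1$, then row $i$ kills $G_{t^*-1}$, an event of probability at most $2\beta^{h_0}$. Otherwise $G_{t^*}$ survives the next $u$ clauses. Lemma 12, applied at the stopping time $t^*$, gives
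$$\Pr(t^i_j-t_j>u)\le2u^{-d-1}+\exp\big(8\beta^{-2}\ln(2\beta^{-h_0})-8^{-k}\beta^{-3}\big)=O_{k,d}(u^{-d-1}).$$
This proves (5).

If $t_{j+1}>t_j$, a point witnessing time $t_{j+1}$ violates exactly $j+1$ rows, and $t^i_j\ge t_{j+1}$ for each of them. Hence
$$(j+1)(t_{j+1}-t_j)^d\le\sum_i(t^i_j-t_j)^d.$$
By (5) and Jensen's inequality, $\mathsf E(t_{j+1}-t_j)\le(C_1n/(j+1))^{1/d}$. Summing gives $\mathsf E(t_V-t_0)\le2(C_1n)^{1/d}V^{1-1/d}\le T/4$ for a suitable $C$. Since $\mathsf Et_V\ge T/2$, we get $\mathsf Et_0\ge T/4$.

Let $\Phi=\mathsf E[t_0\mid Q_h]$. The variable $\mathsf E[t_0^i\mid Q_h]$ does not depend on row $i$, so the Efron–Stein inequality and (5) give $\mathsf{Var}\,\Phi\le C_1n$. If no point of $S$ satisfies $Q_h$, then $\Phi=0$. Chebyshev's inequality bounds this probability by $16C_1n/T^2$. ∎

**Lemma 14.** *Fix $k$, $r$, $\sigma>0$, $0<q_0\le q_1<1$ and $\theta\in(0,1)$. Let $h$ be sufficiently large, $q\in[q_0,q_1]$, $s\in[\sigma,1)$ and $\gamma=q^{(1-\theta)h}$. If w.h.p. $S_{r+\gamma}$ contains an $(h,q)$-spread set of size at least $2^{(s+\gamma)n}$, then w.h.p. $F_k(n,rn)\wedge Q_h(n,sn)$ is satisfiable.*

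*Proof.* For large $h$ we have $\gamma\ln2\ge2h^2q^h$. By Lemma 11, w.h.p. some point of $S_{r+\gamma}$ violates at most $V=\lfloor h^2q^hn\rfloor$ rows. So w.h.p. $S_r$ is such that this event has conditional probability at least $1/2$.

Apply Lemma 13 to $S_r$, with $d=\lceil2/\theta\rceil$ and the $T=\gamma n+O(1)$ additional clauses. Its size condition holds because $C(V/n)^{1-1/d}\le Ch^2q^{(1-\theta/2)h}\le\gamma/2$. ∎

**Lemma 15.** *Let $r$ be regular, $q\in(0,1)$ and $c>0$. Suppose that w.h.p. at most an $e^{-cn}$ fraction of the pairs in $S_r$ have $|\langle x,y\rangle|\ge q$. Then Theorem 1(b) holds for every $a_1\in(q,1)$.*

*Proof.* Choose $\theta$ with $q^{1-\theta}<a_1$, and put $h=h(\ell)$ and $\gamma=q^{(1-\theta)h}$. Apply regularity at an admissible density between $r+\gamma$ and $r+2\gamma$. This shows that w.h.p.
$$|S_{r+\gamma}|\ge2^{(\phi-3C\gamma)n}\ge2^{-4C\gamma n}|S_r|.$$
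So, for large $\ell$, at most a $2^{8C\gamma n}e^{-cn}\le e^{-cn/2}$ fraction of the pairs in $S_{r+\gamma}$ have $|\langle x,y\rangle|\ge q$. For $\rho\le1-2/\sqrt h$ we have $h^2\rho^h\le h^2e^{-2\sqrt h}\le c/2$. Thus $S_{r+\gamma}$ is $(h,q)$-spread. Lemma 14 gives satisfiability at density $\phi-(3C+1)\gamma\ge\phi-a_1^\ell$, and hence at all smaller densities. ∎

## 4 Extending the Matching Bounds to Higher Densities

Near $r_k$ the solutions are expected to condense into clusters, and the overlap need not concentrate. We do not know the value of the gap there. We can nevertheless show that no design does appreciably better than $Q_h$, whose width is $h+O(\sqrt h)$.

**Theorem 16.** *Let $k\ge2$. For almost every $r\in(0,r_k)$, every $\eta\in(0,1]$ and all sufficiently large $\ell$, the following holds. If $h$ is the least even integer with $h\ge(1+\eta)\ell$, and $s=\phi_k(r)-(1+\eta)g_\ell(r)$, then w.h.p. $F_k(n,rn)\wedge Q_h(n,sn)$ is satisfiable.*

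The idea is that Lemma 8 makes heavy caps useless to any design. A successful design therefore certifies a large set of solutions with no heavy cap. The next lemma, which rests on the Kővári–Sós–Turán counting argument, shows that such a set is spread.

**Lemma 17.** *Let $2/t<\rho\le1$. If every $(\rho-2/t,t)$-cap contains at most a $\kappa$ fraction of $G$, then independent uniform $x,y\in G$ satisfy $\Pr(|\langle x,y\rangle|\ge\rho)\le2(2t\kappa)^{1/t^2}$.*

*Proof.* Fix a sign $\varsigma$ and let $P=\Pr(\varsigma\langle x,y\rangle\ge\rho)$. Sample $x^1,\dots,x^t,y^1,\dots,y^t$ independently from $G$. By Jensen's inequality, applied twice, all $t^2$ pairs satisfy $\varsigma\langle x^i,y^j\rangle\ge\rho$ with probability at least $P^{t^2}$.

In that event the two averages have $|\langle\bar x,\bar y\rangle|\ge\rho$. So one of them, say $\bar x$, has $u:=\|\bar x\|^2\ge\rho$. Some $j$ has $\langle x^j,\bar x\rangle\ge u$. The vector $M=\bar x-x^j/t$ has at most $t$ distinct entries, and satisfies $\langle x^j,M\rangle\ge u-1/t$ and $\|M\|^2\le u$. Since $(u-1/t)^2/u\ge\rho-2/t$, the point $x^j$ lies in the $(\rho-2/t,t)$-cap of $M$.

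For each fixed $j$, this cap is independent of $x^j$. A union bound over the $2t$ samples gives $P^{t^2}\le2t\kappa$. ∎

**Lemma 18.** *For almost every $r\in(0,r_k)$ and all sufficiently large $\ell$, we have $s_\ell(r')\ge s_\ell(r)-\ell^2(r'-r)$ for all $r'\in(r,r_k)$.*

*Proof.* The function $s_\ell$ is nonincreasing with values in $[0,1]$. Disjoint intervals $[r,r']$ on which the inequality fails therefore have total length at most $\ell^{-2}$. By the Vitali covering lemma, the exceptional set of $r$ has outer measure at most $5\ell^{-2}$. Apply the Borel–Cantelli lemma. ∎

*Proof of Theorem 16.* Let $r$ be regular and satisfy Lemma 18. Put $\theta=\eta/10$ and $g=g_\ell(r)$, and define $q$ by $q^{(1+3\theta)\ell}=g$. Theorem 1 gives $q\in[a_0,\sqrt{a_1}]$. Let $\gamma=q^{(1-\theta)h}$. Then $\gamma\le g\,q^{5\theta\ell}$, so $\ell^2\gamma=o(g)$ as $\ell\to\infty$.

Put $s'=s_\ell(r)-2\ell^2\gamma$, which is less than $s_\ell(r+\gamma)$. There are therefore systems with $m=\lceil s'n\rceil$ rows and mean width at most $\ell$ that w.h.p. have a solution in $S=S_{r+\gamma}$. Since $S\subseteq S_r$, w.h.p. $|S|\le2^me^{gn}$.

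*Removing heavy caps.* Use $D(p)$ from Lemma 8, with $\sigma=\phi/2$. Start from $S$. While some $(p,\ell)$-cap with $D(p)\ge2g$ contains at least $e^{-D(p)n/2}|S|$ of the remaining points, remove those points. Let $G$ be what remains.

A removed piece $K$ satisfies $1+2^{-m}|K|\le2e^{D(p)n/2}|K|/|S|$. By Lemma 8, it reaches $b$ with probability at most $2(n+1)^{3\ell}e^{-gn}|K|/|S|$. Summing over pieces gives
$$\Pr_{\pi,b}(b\in A\pi S)\le2^{-m}|G|+o(1).$$
The left side tends to 1 in probability, so w.h.p. $|G|\ge2^{m-1}\ge\frac12e^{-gn}|S|$. Consequently each $(p,\ell)$-cap with $D(p)\ge8g$ contains at most an $e^{-D(p)n/4}$ fraction of $G$.

*The remainder is spread.* Let $\rho\in[q,1-2/\sqrt h]$ and $p=\rho^{1+\theta}$. For large $\ell$, uniformly in $\rho$,
$$\rho-p\ge\frac{2a_0\theta}{\sqrt h}\ge\frac2\ell,\qquad D(p)\ge\frac{\rho^{(1+2.1\theta)\ell}}{\ell^4}\ge8g.$$
Lemma 17 with $t=\ell$ gives $\Pr(|\langle x,y\rangle|\ge\rho)\le e^{-D(p)n/(5\ell^2)}$ on $G$, for large $n$. Moreover, $D(p)/(5\ell^2)\ge h^2\rho^h$, because
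$$\rho^{h-(1+2.1\theta)\ell}\le\rho^{7\theta\ell}\le e^{-14\theta\ell/\sqrt h}\le\frac1{5\ell^6h^2}.$$
Thus $G$ is $(h,q)$-spread.

Finally, $s'-s=\eta g-2\ell^2\gamma\ge2\gamma$, so $|G|\ge2^{(s+\gamma)n}$. Lemma 14 completes the proof. ∎

## 5 Conclusion

We showed that XOR-clauses of bounded mean width, chosen independently of the formula, cannot attain the $k$-CNF-XOR phase-transition at any admissible density. At almost every density below the threshold, the best possible gap decays exponentially with the width, and one random family is asymptotically optimal. For random 2-CNF, and at almost every density in the Gibbs uniqueness regime, the base of the exponential is the overlap of two random solutions.

Our results are asymptotic in the width. We have not shown that a sharp transition exists for each fixed width, nor that $g_\ell(r)^{1/\ell}$ converges when the overlap fails to concentrate. The lower bound also leaves room for XOR-clauses chosen after inspecting the formula.
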